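# Functional conditional volatility with missing data: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djeniah, Chaouch and Bouchentouf state a central limit theorem for the residual-based estimator of the conditional variance in a scalar-on-function regression with ergodic data and responses missing at random. We give a short proof, with the same normalization, bias and variance, that rests on Rosenthal's inequality and the martingale central limit theorem. One of the original bandwidth conditions contradicts the others, and we do not use it. When the two semi-metrics in the estimator are equivalent, nothing takes its place. For arbitrary semi-metrics it is replaced by a covering condition, and an example shows that some replacement is unavoidable.

## 1. Introduction

The volatility of a daily return is often related to a curve, such as the intraday path of another asset. A natural nonparametric estimator first fits the conditional mean and then smooths the squared residuals. To attach a confidence interval to it, one must show that the first fit does not disturb the limit law of the second.

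For real covariates this question was studied by Hall and Carroll (1989) and Fan and Yao (1998), and for ergodic autoregressions by Laïb (2005). Lian (2008) obtained rates for functional covariates by conditioning on the whole design. Laïb and Louani (2010) developed martingale methods for functional ergodic data, which Ling et al. (2015) applied to missing responses and Chaouch (2019) to volatility. Djeniah, Chaouch and Bouchentouf (2023), hereafter DCB, combine these last two settings. Their Theorem 4.3, the asymptotic normality of the simplified volatility estimator, is the basis of their inference, and we take it as their main theorem. Its proof passes through two uniform consistency theorems and eight lemmas, several of them imported from earlier papers. We know of no other proof.

A new proof must address two points. First, the series in DCB's condition (4.4) can converge only if $n\phi_2(h_2)(\lambda_n')^2\to\infty$, while the last part of their condition (4.5) reads
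$$\sqrt{n\phi_2(h_2)}\,\lambda_n'\to0.\tag{$*$}$$
The printed theorem is therefore vacuously true, and a meaningful proof has to do without $(*)$. Second, DCB bound the cross term between the errors and the fitted mean by taking a supremum out of a sum whose terms have both signs. That step is not valid. Conditioning on the design does not repair it, since future covariates may depend on past errors.

### 1.1. Contributions and organization of the paper

We prove both conclusions of the theorem without $(*)$, using two observations.

1. The fitted mean is needed only at the $n$ design points. One moment bound and a union bound then replace uniform consistency, entropy conditions, truncation of the errors and exponential inequalities.
2. A geometric series writes the reciprocal of the compensated denominator as a mixture of deterministic functions. For these, the cross term is controlled by orthogonality of martingale differences.

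The comparison with the estimator that knows the mean is classical (Hall and Carroll, 1989; Fan and Yao, 1998). Our treatment of the leading term follows Laïb and Louani (2010) and DCB, with kernel constants computed as in Ferraty et al. (2007). Power series are used to linearize a class of functions in a similar way by Shalev-Shwartz et al. (2011).

Sections 2 and 3 give the model and the estimators, and Section 4 the theorem. Section 5 records what fails if $(*)$ is merely deleted, and Section 6 concludes. The proof follows. The Appendix contains only counterexamples, on which the proof does not depend.

### 1.2. Notations

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For a semi-metric $d_k$, the closed ball is $B_k(u,h)$. Unmarked sums run from $1$ to $n$, and $0/0=0$.

## 2. Settings

### 2.1. Model

Let $(X_t,Y_t,\delta_t)_{t\ge1}$ be strictly stationary with values in $\mathcal E\times\mathbb R\times\{0,1\}$, where $\mathcal E$ carries two semi-metrics $d_1,d_2$. Let $\mu$ be the law of $X_t$. Let $\mathcal F_t$ be generated by the first $t$ triples, and put $\mathcal G_{t-1}=\sigma(\mathcal F_{t-1},X_t)$. The model is
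$$Y_t=m(X_t)+e_t,\qquad e_t=\sqrt{U(X_t)}\,\varepsilon_t,\qquad \mathbb E(\varepsilon_t\mid\mathcal G_{t-1})=0,\quad \mathbb E(\varepsilon_t^2\mid\mathcal G_{t-1})=1.$$

### 2.2. Missing at random assumption

The response $Y_t$ is observed when $\delta_t=1$. Given $\mathcal G_{t-1}$, the variables $\delta_t$ and $\varepsilon_t$ are independent, and $\mathbb E(\delta_t\mid\mathcal G_{t-1})=\pi(X_t)$. This is the form in which DCB's martingale arguments use the assumption. Consequently $\varepsilon_t$ has the same conditional moments given $\mathcal H_{t-1}=\sigma(\mathcal G_{t-1},\delta_t)$ as given $\mathcal G_{t-1}$.

## 3. Definition of the estimators

Fix $x\in\mathcal E$, kernels $K,W$ and bandwidths $h_1,h_2\to0$. Put
$$K_n(u,v)=K(d_1(u,v)/h_1),\qquad w_t=\delta_tW(d_2(x,X_t)/h_2).$$
The simplified estimators are
$$m_{n,0}(u)=\frac{\sum_s\delta_sK_n(u,X_s)Y_s}{\sum_s\delta_sK_n(u,X_s)},\qquad U_{n,0}(x)=\frac{\sum_tw_t\{Y_t-m_{n,0}(X_t)\}^2}{\sum_tw_t}.$$
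The bias term, as in DCB, is $B_{n,0}(x)=\sum_tw_t\{U(X_t)-U(x)\}/\sum_tw_t$.

The imputed estimator $U_{n,1}(x)$ appears only in the counterexamples. It replaces each missing squared residual by $U_{n,0}(X_t)$ and averages over all $t$ with weights $W(d_2(x,X_t)/h_2)$.

## 4. Assumptions and main results

Consider the $d_1$-open neighbourhoods
$$V_h=\{v:\ d_2(x,u)<h\text{ and }d_1(u,v)<h\text{ for some }u\}.$$
Fix $h_0>0$, and write $V=V_{2h_0}$ and $V'=V_{h_0}$.

**(H1)** $K$ and $W$ are bounded nonnegative Borel functions that vanish outside $[0,1]$ and are bounded away from zero on $[0,1/2]$. The kernel $W$ is $C^1$ on $[0,1]$.

**(H2)** There are measurable functions $f_1$ and $f_{t,1}\ge0$, the latter random, such that for $k=1,2$:

- (i) $\mu(B_k(u,h))/\phi_k(h)\to f_1(u)$ uniformly on $V$ as $h\to0$, and $c\le f_1\le C$ on $V$. Here $\phi_k(h)\to0$.
- (ii) For each $t$ and $u\in V$, the difference $\mathbb P(X_t\in B_k(u,h)\mid\mathcal F_{t-1})/\phi_k(h)-f_{t,1}(u)$ is bounded and tends to $0$ a.s. as $h\to0$. At $u=x$, its average over $t\le n$ tends to $0$ a.s. as $n\to\infty$ and $h\to0$.
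- (iii) $\sup_V|n^{-1}\sum_tf_{t,1}-f_1|\to0$ a.s.
- (iv) $\phi_k(ah)/\phi_k(h)\to\tau_{0,k}(a)$ uniformly in $a\in(0,1]$ as $h\to0$.
- (v) $f_{t,1}(u)\le b_t(u)$ a.s., where the $b_t$ are deterministic, $n^{-1}\sum_tb_t(u)\to D(u)$, and $D$ is bounded on $V$.

**(H3)** $\mathbb E\{(\varepsilon_t^2-1)^2\mid\mathcal G_{t-1}\}=\omega(X_t)$, and for some $\rho>1$ and $\kappa>0$,
$$\mathbb E\{|\varepsilon_t^2-1|^\rho+|\varepsilon_t^2-1|^{2+\kappa}\mid\mathcal G_{t-1}\}\le C.$$

**(H4)** $|m(u)-m(v)|\le Cd_1(u,v)^\alpha$ and $|U(u)-U(v)|\le Cd_2(u,v)^\beta$, with $\alpha,\beta>0$. On $V$, the function $U$ is bounded, and $\pi$ is $d_1$-continuous and bounded away from zero. Both $\pi$ and $\omega$ are $d_2$-continuous at $x$.

Assumption (H1) is weaker than DCB's (A1) and admits the quadratic kernel of their numerical work. Assumptions (H2)–(H4) are taken from their (A2)–(A4), read with three conventions.

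- Almost sure bounds on remainders and conditional moments are deterministic, as in DCB's proofs.
- Their unspecified semi-metrics $d$ and $d_{\mathcal C}$ stand for both $d_1$ and $d_2$, again as in their proofs. In particular $U$ is bounded on their class $\mathcal C$, whose covering numbers are finite.
- The point $x$ is interior to $\mathcal C$, in the sense that $V\subset\mathcal C$ for some $h_0$. DCB also need $\mathcal C$ to contain a ball around $x$, since they bound the error of $m_{n,0}(X_t)$ by a supremum over $\mathcal C$. Remark 5.1 shows that assumptions at $x$ alone cannot suffice.

### 4.1. Asymptotic distribution of the simplified estimator

For a positive sequence $\lambda_n\to0$, put
$$N_k=n\phi_k(h_k),\qquad r_n=h_1^\alpha+\lambda_n,\qquad q=\max(\rho,2),\qquad \mathcal B=B_2(x,h_2).$$
Let $J_n$ be the least number of balls $B_1(u,h_1)$, $u\in\mathcal B$, that cover $\mathcal B$.

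**Theorem 4.1.** *Assume (H1)–(H4) and*
$$N_2\to\infty,\qquad n^{1/q}=o(N_1\lambda_n^2),\qquad \sqrt{N_2}\,r_n^2\to0.\tag{1}$$
*Assume also that either $d_1\asymp d_2$ or $J_nr_n^2\to0$.*

*(i) We have $|B_{n,0}(x)|\le Ch_2^\beta$ and*
$$\sqrt{N_2}\,\{U_{n,0}(x)-U(x)-B_{n,0}(x)\}\xrightarrow{\mathcal D}\mathcal N(0,\sigma_0^2(x)),$$
*where*
$$\sigma_0^2(x)=\frac{M_2\,U^2(x)\,\omega(x)}{M_1^2\,\pi(x)f_1(x)},\qquad M_j=W^j(1)-\int_0^1(W^j)'(a)\tau_{0,2}(a)\,da.$$

*(ii) If moreover $\sqrt{N_2}\,h_2^\beta\to0$, the term $B_{n,0}(x)$ may be omitted.*

**Remark 4.1.** Condition (1) follows from DCB's conditions without $(*)$. Its first part is in their (4.3), and its last part amounts to the first two parts of their (4.5). For the middle part, convergence of the series in their (4.2), with their $\ell_n$ substituted, forces
$$n\,\phi_1(h_1)^{1+2/\rho}\lambda_n^{2\rho/(\rho-1)}\to\infty.$$
The exponent $q/(q-1)$ is at most $1+2/\rho$ and at most $\rho/(\rho-1)$. Hence $n\{\phi_1(h_1)\lambda_n^2\}^{q/(q-1)}\to\infty$, as required.

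For equivalent semi-metrics, and in particular for $d_1=d_2$ as in DCB's applications, Theorem 4.1 thus contains their Theorem 4.3 with $(*)$ deleted.

## 5. Scope of the result

The next proposition explains why $(*)$ needs a replacement for inequivalent semi-metrics. It also explains why we do not reprove DCB's other theorems on volatility.

**Proposition 5.1.**

*(a) For arbitrary $d_1,d_2$, DCB's Theorem 4.3 becomes false when $(*)$ is deleted.*

*(b) Their uniform rates for $U_{n,0}$ and $U_{n,1}$ (Theorems 4.2 and 4.5) are false as stated.*

*(c) Their limit theorem for $U_{n,1}$ (Theorem 4.6), which also assumes $(*)$, becomes false when $(*)$ is deleted.*

**Remark 5.1.** Let $\mathcal E=[0,1]$ with $d_1(u,v)=d_2(u,v)=\max(u,v)$ for $u\ne v$. Take independent uniform covariates, independent random signs as errors, $m=0$, $U=\pi=1$ and $h_2=2h_1=n^{-1/2}$. DCB's assumptions (A2)–(A4) hold on $\mathcal C=\{0\}$. Yet each $X_t>h_1$ is alone in its $h_1$-ball and has residual zero, so $U_{n,0}(0)\to\int_0^{1/2}W/\int_0^1W$ in probability. This limit is less than $1$ for their kernels.

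## 6. Discussion and future work

The limit law of the simplified estimator needs neither uniform consistency nor any smoothness of the first kernel. Since $d_1\asymp d_2$ turns out to imply $J_nr_n^2\to0$, the two semi-metrics interact only through $J_n$. We do not claim that this covering condition is sharp. The correct limit law of the imputed estimator is a separate question, which we leave open.

## Proof of main results

We use two results on martingale differences, taken with respect to a fixed filtration (Hall and Heyde, 1980, Theorem 2.12 and Corollary 3.1).

- *Rosenthal's inequality.* For $q\ge1$,
$$\mathbb E\Big|\sum\xi_s\Big|^{2q}\le C_q\Big[\mathbb E\Big\{\sum\mathbb E(\xi_s^2\mid\text{past})\Big\}^q+\sum\mathbb E|\xi_s|^{2q}\Big].$$
- *Central limit theorem.* If $\sum_s\mathbb E(\xi_{n,s}^2\mid\text{past})$ tends in probability to a constant $\sigma^2$ and $\sum_s\mathbb E|\xi_{n,s}|^{2+\kappa}\to0$, then $\sum_s\xi_{n,s}\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$.

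Throughout, $n$ is large, so that $\mathcal B\subset V'$, $B_1(u,2h_1)\subset V$ for $u\in V'$, and $N_1^{-1}\le\lambda_n^2\le1$. We write $\phi_1$ for $\phi_1(h_1)$, and set $p_t=f_{t,1}/f_1$ and $\bar p=n^{-1}\sum_tp_t$. The first lemma restates (H2) in terms of densities.

**Lemma 1.** *(i) For each fixed $L>0$, $\phi_k(Lh)\asymp\phi_k(h)$ as $h\to0$.*

*(ii) Almost surely, $p_t\le C$ holds $\mu$-a.e. on $V$. If a random function $Z\ge0$ vanishes off $V$ and is measurable for the product of $\mathcal F_{t-1}$ and the $d_1$-Borel sets, then*
$$\mathbb E\{Z(X_t)\mid\mathcal F_{t-1}\}=\int Zp_t\,d\mu,\qquad\text{hence}\qquad \mathbb EZ(X_t)\le C\int\mathbb EZ(v)\,\mu(dv).\tag{2}$$

*Proof.* (i) Let $F(h)=\mu(B_k(x,h))\asymp\phi_k(h)$. By (H2)(i) and (iv), $F(ah)/F(h)\to\tau_{0,k}(a)$ uniformly. Letting $h\to0$ through continuity points of $F$ shows that $\tau_{0,k}$ is continuous at $1$, where it equals $1$. So for some $a<1$ we have $F(ah)\ge F(h)/2$ for all small $h$. Iterate, and use the monotonicity of $F$.

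(ii) By (H2)(i), $V$ is totally bounded for $d_1$, hence separable. By (H2)(i) and Fubini's theorem, the operators
$$T_hg(u)=\frac1{\mu(B_1(u,h))}\int_{B_1(u,h)\cap V}g\,d\mu$$
are uniformly bounded on $L^1(V,\mu)$ for small $h$. We have $T_hg\to g$ in $L^1$ for bounded continuous $g$, and so, by density, for all integrable $d_1$-Borel $g$.

For $\Lambda\in\mathcal F_{t-1}$, the measure $\mathbb P(\Lambda,X_t\in\cdot)\le\mu$ has a $d_1$-Borel density $g$ on $V$. By (H2)(i)–(ii), $T_hg(u)\to\mathbb E\{1_\Lambda p_t(u)\}$ for every $u\in V$. Thus $g=\mathbb E(1_\Lambda p_t)$ a.e., and the equality in (2) follows by a monotone class argument.

Finally, let $s\ge t$. By stationarity and (H2)(ii), $f_{t,1}(u)$ has the law of the conditional expectation of $f_{s,1}(u)$ given the $t-1$ triples preceding time $s$. Hence $f_{t,1}(u)\le\inf_{s\ge t}b_s(u)\le D(u)$ a.s., and Fubini's theorem gives the bound on $p_t$. ∎

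**Lemma 2.** *Let $\xi_s(u)$ be either of*
$$\delta_sK_n(u,X_s)-\int K_n(u,v)\pi(v)p_s(v)\,\mu(dv),$$
$$\delta_sK_n(u,X_s)\{Y_s-m(u)\}-\int K_n(u,v)\{m(v)-m(u)\}\pi(v)p_s(v)\,\mu(dv).$$
*With probability tending to one, for every $t\le n$ with $X_t\in V'$, the sums of $\xi_s(X_t)$ over $s<t$, over $s=t$ and over $t<s\le n$ are all at most $N_1\lambda_n$ in absolute value.*

*Proof.* Let $u\in V'$ be $\mathcal F_{s-1}$-measurable. By Lemma 1, (H3) and (H4), $\xi_s(u)$ is centred given $\mathcal F_{s-1}$, and its conditional absolute moments of orders $2$ and $2q$ are at most $C\phi_1$. Rosenthal's inequality therefore bounds the $2q$-th absolute moment of a sum of such terms by $CN_1^q$.

On $\{X_t\in V'\}$, this applies directly to the sum over $s>t$, with $u=X_t$. For the sum over $s<t$, apply it to each fixed $u$ and then use (2). The term $s=t$ is at most $C(1+|e_t|)$ and satisfies the same moment bound. By Markov's inequality and a union bound, the probability of failure is at most $Cn(N_1\lambda_n^2)^{-q}$, which tends to $0$ by (1). ∎

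For $u\in V'$, define
$$G(u)=\sum_s\delta_sK_n(u,X_s),\qquad \bar G(u)=n\int K_n(u,\cdot)\,\pi\bar p\,d\mu,\qquad \gamma(u)=\int K_n(u,\cdot)\,\pi\,d\mu.$$
Split $\sum_s\delta_sK_n(X_t,X_s)\{Y_s-m(X_t)\}$ as $A_t^-+A_t^0+A_t^+$, according as $s<t$, $s=t$ or $s>t$.

By Lemma 1(i), $\gamma\asymp\phi_1$, and there is $C_0\ge1$ such that for $u\in V'$,
$$k(u,v):=K_n(u,v)\pi(v)/\gamma(u)\le C_0/\phi_1,\qquad \mu(B_1(u,2h_1))\le C_0\phi_1.$$
Let $\Omega_n$ be the event that the bounds of Lemma 2 hold and that $\sup_V|1-\bar p|\le1/(2C_0^2)$. Then $\mathbb P(\Omega_n)\to1$ by (H2)(iii). The second integral in Lemma 2 is $O(\phi_1h_1^\alpha)$. So there is a constant $C_1$ such that, on $\Omega_n$ and whenever $X_t\in V'$,
$$\bar G(X_t)\asymp N_1,\qquad |G(X_t)-\bar G(X_t)|\le3N_1\lambda_n,\qquad |A_t^-|+|A_t^0|+|A_t^+|\le C_1N_1r_n.\tag{3}$$

The variable $\hat A_t^-=A_t^-1\{|A_t^-|\le C_1N_1r_n\}$ is $\mathcal H_{t-1}$-measurable. The cross term will be expressed through the linear functional
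$$S(g)=\sum_tw_te_t\,g(X_t)\,(\hat A_t^-+A_t^+).$$

**Lemma 3.** $\ \mathbb E\{1_{\Omega_n}|S(1/\bar G)|\}\le Cr_n\sqrt{J_nN_2}$.

*Proof.* Partition $\mathcal B$ into $J_n$ measurable cells, each contained in a ball $B_1(u_0,h_1)$ with $u_0\in\mathcal B$. Fix a cell $Q$, and put $Q^+=B_1(u_0,2h_1)$ and $\sigma_Q^2=n\mu(Q)$.

*Deterministic weights.* We claim that if $g$ is deterministic and vanishes off $Q$, then
$$\mathbb E|S(g)|\le C\|g\|_\infty N_1r_n\sigma_Q.\tag{4}$$
Assume $\|g\|_\infty=1$. The variables $a_t=w_te_tg(X_t)$ are martingale differences for $(\mathcal H_t)$, and $\sum_t\mathbb Ea_t^2\le C\sigma_Q^2$. By orthogonality, $\|\sum_ta_t\hat A_t^-\|_2\le CN_1r_n\sigma_Q$.

For the other half of $S(g)$, exchange the order of summation:
$$\sum_ta_tA_t^+=\sum_s\delta_se_sZ_s(X_s)+\sum_s\delta_sZ_s'(X_s),\tag{5}$$
where
$$Z_s(v)=\sum_{t<s}a_tK_n(X_t,v),\qquad Z_s'(v)=\sum_{t<s}a_tK_n(X_t,v)\{m(v)-m(X_t)\}.$$
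Both functions are $\mathcal F_{s-1}$-measurable and vanish off $Q^+$. Orthogonality for each fixed $v$, followed by (2), gives
$$\mathbb EZ_s(X_s)^2\le C\phi_1\sigma_Q^2,\qquad \mathbb E|Z_s'(X_s)|\le C\phi_1h_1^\alpha\sigma_Q.$$
The first sum on the right of (5) has orthogonal terms, so its $L^2$ norm is at most $C\sqrt{N_1}\,\sigma_Q\le CN_1\lambda_n\sigma_Q$. The second has $L^1$ norm at most $CN_1h_1^\alpha\sigma_Q$. This proves (4).

*The random denominator.* For $u\in Q$ we have $\int_{Q^+}k(u,v)\,\mu(dv)=1$ and
$$\bar G(u)=n\gamma(u)\Big[1-\int_{Q^+}k(u,v)\{1-\bar p(v)\}\,\mu(dv)\Big].$$
On $\Omega_n$ the last integral is at most $1/2$ in absolute value. The geometric series then gives
$$\frac{1_Q}{\bar G}=\sum_{j\ge0}\int_{(Q^+)^j}g_{\mathbf v}\prod_{i=1}^j\{1-\bar p(v_i)\}\,\mu^{\otimes j}(d\mathbf v),\qquad g_{\mathbf v}(u)=\frac{1_Q(u)}{n\gamma(u)}\prod_{i=1}^jk(u,v_i).$$
Each $g_{\mathbf v}$ is deterministic, with $\|g_{\mathbf v}\|_\infty\le CN_1^{-1}(C_0/\phi_1)^j$. The functional $S$ is a finite combination of point evaluations, so it may be applied term by term. By (4),
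$$\mathbb E\{1_{\Omega_n}|S(1_Q/\bar G)|\}\le Cr_n\sigma_Q\sum_{j\ge0}\Big(\frac1{2C_0^2}\cdot C_0\phi_1\cdot\frac{C_0}{\phi_1}\Big)^j=2Cr_n\sigma_Q.$$
Now sum over the cells. By the Cauchy–Schwarz inequality, $\sum_Q\sigma_Q\le\sqrt{J_nn\mu(\mathcal B)}\le C\sqrt{J_nN_2}$. ∎

### Proof of Theorem 4.1

Put $\Delta_t=m_{n,0}(X_t)-m(X_t)$ and $R_n=\sum_tw_t(\Delta_t^2-2e_t\Delta_t)$. Whenever $\sum_tw_t>0$,
$$U_{n,0}(x)-U(x)-B_{n,0}(x)=\frac{\sum_tw_t\{e_t^2-U(X_t)\}+R_n}{\sum_tw_t}.\tag{6}$$

*Study of $J_n$.* Suppose $d_1\asymp d_2$. Take a maximal subset of $\mathcal B$ whose points are more than $h_1$ apart for $d_1$. It has at least $J_n$ points. The $d_1$-balls of radius $h_1/2$ around them are disjoint and have mass at least $c\phi_1$. They lie in $B_2(x,Ch_2)$ if $h_1\le h_2$, and in $B_1(x,Ch_1)$ otherwise. By Lemma 1(i),
$$J_n\le C(1+N_2/N_1)\le C(1+N_2r_n^2).$$
In view of (1), $J_nr_n^2\to0$ under either hypothesis of the theorem.

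*Study of $R_n$.* On $\Omega_n$, for $X_t\in\mathcal B$, we have $\Delta_t=(A_t^-+A_t^0+A_t^+)/G(X_t)$, so $|\Delta_t|\le Cr_n$ by (3). Since $A_t^0=\delta_tK(0)e_t$,
$$\Big|\Delta_t-\frac{A_t^-+A_t^+}{\bar G(X_t)}\Big|=\frac{|A_t^0+\Delta_t\{\bar G(X_t)-G(X_t)\}|}{\bar G(X_t)}\le Cr_n^2(1+|e_t|).$$
Also $\hat A_t^-=A_t^-$ for these $t$. Hence, on $\Omega_n$,
$$|R_n|\le2|S(1/\bar G)|+Cr_n^2\sum_tw_t(1+e_t^2).$$
The last sum has mean $O(N_2)$. Lemma 3 and (1) give
$$R_n/\sqrt{N_2}=O_{\mathbb P}\big(r_n\sqrt{J_n}+r_n^2\sqrt{N_2}\big)=o_{\mathbb P}(1).$$

*Study of the weights.* For $a\in(0,1]$, let $L_n(a)=N_2^{-1}\sum_t\delta_t1\{d_2(x,X_t)\le ah_2\}$. Replacing each summand by its conditional mean given $\mathcal F_{t-1}$ changes $L_n(a)$ by $O(N_2^{-1/2})$ in $L^2$. So (H2) and the continuity of $\pi$ give $L_n(a)\to\pi(x)f_1(x)\tau_{0,2}(a)$ in probability. The convergence also holds in $L^1$, because $L_n(a)\ge0$ and its mean has the same limit.

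Since $\mathbb EL_n(a)\le C$, dominated convergence gives, in $L^1$ and for $j=1,2$,
$$N_2^{-1}\sum_tw_t^j=W^j(1)L_n(1)-\int_0^1(W^j)'(a)L_n(a)\,da\longrightarrow\pi(x)f_1(x)M_j.\tag{7}$$
Moreover $N_2^{-1}\sum_tw_t\ge cL_n(1/2)$, so $M_1\ge c\,\tau_{0,2}(1/2)>0$ by Lemma 1(i).

*Study of the leading term.* The variables $\zeta_t=N_2^{-1/2}w_t\{e_t^2-U(X_t)\}$ are martingale differences for $(\mathcal H_t)$. By (H3), (H4) and (7),
$$\sum_t\mathbb E(\zeta_t^2\mid\mathcal H_{t-1})=N_2^{-1}\sum_tw_t^2U^2(X_t)\omega(X_t)\xrightarrow{\mathbb P}M_2\pi(x)f_1(x)U^2(x)\omega(x),$$
and $\sum_t\mathbb E|\zeta_t|^{2+\kappa}=O(N_2^{-\kappa/2})$. The martingale central limit theorem, (6), (7) and Slutsky's lemma give the limit in (i). The bound on $B_{n,0}(x)$ is immediate from (H4), and it implies (ii). ∎

## Appendix

We prove Proposition 5.1. The kernels satisfy DCB's (A1), and $\mathcal C=\mathcal E$ is a torus. With $\eta=1/n$, the entropies in their conditions are $O(\log n)$. The covariates can be made infinite-dimensional by adding coordinates that the semi-metrics ignore.

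### Proof of Proposition 5.1(a)

On $(\mathbb R/\mathbb Z)^{12}$, take $x=0$ and
$$d_1(u,v)=\max_i|u_i-v_i|,\qquad d_2(u,v)=\max\{d_1(u,v),|u_{12}-v_{12}|^{1/16}\}.$$
Let $U=\pi=1$, and let $m$ be Lipschitz with $m(u)=u_1$ near $0$. Let $(\varepsilon_t)_{t\in\mathbb Z}$ be independent random signs. With $z=n^{1/32}$, set
$$h_1=z^{-2},\quad h_2=z^{-1},\quad\lambda_n=z^{-3},\quad\lambda_n'=z^{-2},\quad\alpha=1,\quad\beta=3,\quad\rho=100.$$
For uniform $\mu$ we get $N_1\asymp z^8$ and $N_2\asymp z^5$, and DCB's $\ell_n^2$ and $(\ell_n')^2$ are $O(z^{0.6})$. All their bandwidth conditions other than $(*)$ hold.

*Construction.* Mark each time by an independent fair coin, and let $X_t$ be independent and uniform at marked times. Take $n_1$ large and $n_{j+1}=2^{n_j}$. Let $\chi(y)=y_1b(y)$, where $b\not\equiv0$ is smooth, even, $[0,1]$-valued and supported in $(-1,1)^{12}$. With $h_1$ and $\mathcal B$ evaluated at $n=n_j$, put
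$$g_{j,t}(v)=\sum\varepsilon_s\,\chi\big((v-X_s)/h_1\big),$$
where the sum runs over marked $s\in[t-n_j,t-1]$ with $X_s\in\mathcal B$. If two of these points are within $d_1$-distance $2h_1$, put $g_{j,t}=0$ instead. Then $|g_{j,t}|\le1$ and $\int g_{j,t}=0$. At an unmarked time, draw $X_t$ with fresh randomness from the density $1+\sum_{j\ge1}g_{j,t}/\log n_j$.

The process is a stationary function of an i.i.d. sequence, hence ergodic. Each $\varepsilon_t$ is independent of $X_t$ and the past, and $\mu$ is uniform by symmetry of the signs. Given the entire past, including the marks, $X_t$ has density
$$P_t=1+\tfrac12\sum_{j\ge1}g_{j,t}/\log n_j\in[\tfrac12,\tfrac32].$$
These densities share a deterministic modulus of continuity, and so do the functions $f_{t,1}=\mathbb E(P_t\mid\mathcal F_{t-1})$. By the martingale strong law and the ergodic theorem, $n^{-1}\sum_tf_{t,1}\to1$ weakly, almost surely. Equicontinuity makes the convergence uniform. Thus DCB's (A1)–(A4) hold.

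*Failure along $n=n_j$.* The expected number of pairs of times in $(-n,n]$ whose covariates lie in $\mathcal B$ within $d_1$-distance $2h_1$ of each other is $O(N_2^2(h_1/h_2)^{11})=O(1/z)$. Suppose there is no such pair. Let $1\le s,t\le n$ with $X_t\in\mathcal B$. On $B_1(X_t,h_1)$, the function $g_{j,s}$ equals $\varepsilon_t\chi((\cdot-X_t)/h_1)$ if $t$ is marked and $s>t$, and vanishes otherwise.

The terms of $P_s$ with index below $j$ have total Lipschitz constant $O(\log n)$, and those with index above $j$ sum to $O(1/n)$. Constants contribute nothing to the following integral, by symmetry. Hence
$$\varepsilon_t\sum_s\int K_n(X_t,v)\{m(v)-m(X_t)\}P_s(v)\,dv=c\,1\{t\text{ marked}\}\frac{(n-t)\phi_1h_1}{\log n}+O(N_1z^{-3}).$$

The proof of Lemma 2 applies with the entire past and $P_s$ in place of $\mathcal F_{s-1}$ and $p_s$. So, with probability tending to one, every $t$ with $X_t\in\mathcal B$ satisfies $G(X_t)\asymp N_1$, $|\Delta_t|\le Cz^{-2}$ and $\varepsilon_t\Delta_t\ge-Cz^{-3}$. The marked times $t\le n/2$ among them number at least $cN_2$ and satisfy $\varepsilon_t\Delta_t\ge cz^{-2}/\log n$.

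It follows that $R_n\le-cz^3/\log n$ with probability tending to one, whereas $\sqrt{N_2}\asymp z^{5/2}$. Since $e_t^2=U=1$, identity (6) gives $\sqrt{N_2}\{U_{n,0}(0)-1\}\to-\infty$ in probability along $(n_j)$. A bias of order $h_2^\beta=z^{-3}$ cannot compensate for this. ∎

### Proof of Proposition 5.1(b)

Take i.i.d. uniform covariates on the circle with its usual metric, $m=0$ and $U=\pi=1$, so that $U_{n,1}=U_{n,0}$. Let the errors be i.i.d., symmetric, of variance one and independent of the covariates, with $\mathbb P(\varepsilon_t^2>y)\sim cy^{-8/5}$. Put $\rho=3/2$, $h_1=h_2=n^{-2/5}$ and $\lambda_n=\lambda_n'=1/\log n$. Then $N_1\lambda_n^2\ell_n^{-2}\asymp n^{1/15}(\log n)^{-10}$, and the hypotheses of DCB's Theorem 4.2 hold.

Let $T\le n$ maximize $\varepsilon_t^2$, so that $\varepsilon_T^2$ has exact order $n^{5/8}$ in probability. Conditioning on the errors shows that both kernel denominators at $X_T$ have exact order $n^{3/5}$, and that $m_{n,0}(X_T)=O_{\mathbb P}(1)$. Since $5/8>3/5$, the term $t=T$ alone forces $U_{n,0}(X_T)\to\infty$ in probability. ∎

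### Proof of Proposition 5.1(c)

Keep the covariates, $m$ and $U$ of part (b). Take independent standard normal errors and a constant $\pi$. Put
$$h_1=n^{-1/10},\quad h_2=n^{-1/2},\quad\lambda_n=n^{-1/3},\quad\lambda_n'=n^{-1/5},\quad\alpha=\beta=4,\quad\rho=100.$$
All hypotheses of DCB's Theorem 4.6 other than $(*)$ hold. Applying (3) with $V'=\mathcal E$ gives $\max_t|\Delta_t|=O_{\mathbb P}(n^{-1/3})=o_{\mathbb P}(N_2^{-1/2})$.

With probability tending to one, $U_{n,1}(x)=\sum_t\theta_t(\varepsilon_t-\Delta_t)^2$, where the weights $\theta_t\ge0$ sum to one and depend only on the covariates and the indicators. They are carried by the observed points within $2h_2$ of $x$, of which there are $(2+o_{\mathbb P}(1))\pi N_2$. Therefore
$$\sqrt{N_2}\{U_{n,1}(x)-1\}=\Xi_n+o_{\mathbb P}(1),\qquad \Xi_n=\sqrt{N_2}\sum_t\theta_t(\varepsilon_t^2-1).$$

Given the weights, $\Xi_n$ has variance $2N_2\sum_t\theta_t^2\ge(1+o_{\mathbb P}(1))/\pi$ and kurtosis at most $15$. The inequality $\mathbb P(Z>\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$, applied conditionally to $Z=\Xi_n^2$, gives $\liminf\mathbb P(|\Xi_n|>1/2)\ge1/60$ for every $\pi$. For small $\pi$ this rules out the asserted limit $\mathcal N(0,2\pi M_2/M_1^2)$. ∎
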